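# Efficient Mechanisms with Optimal Key Length for Quantum Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum local differential privacy (QLDP) requires every measurement outcome on a released state to have the same probability for all inputs, up to a factor $e^\epsilon$. Under this constraint, the worst-case fidelity between input and output decays exponentially in the number $n$ of qubits. A recipient who shares a secret key with the user can nevertheless recover the input exactly. Random unitaries show that about $n$ key bits suffice, half of what the quantum one-time pad uses, but they need exponentially large circuits. Finding explicit schemes with this multiplicative guarantee was posed as an open problem in 2006.

This paper constructs such a scheme, with a ciphertext of polynomial length. A deterministic polynomial-time algorithm outputs circuits for an $\epsilon$-QLDP mechanism with exact recovery and $n+O(\log(n/\epsilon))$ key bits. Against an adversary who holds $r\le n$ qubits entangled with the input, the key has $n+r+O(\log(n/\epsilon))$ bits. This is optimal for every $r$, up to the logarithmic term, and no computational assumption is made. The mechanism is also useful to an analyst without the key. It shrinks trace distances between pure states by only a polynomial factor, whereas depolarizing noise shrinks them exponentially.

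**Keywords:** Quantum Computing, Local Differential Privacy, Randomizing Maps, Uncertainty Relations, Derandomization.

## 1 Introduction

QLDP lets a user release a quantum state to an untrusted party [1, 2]. Guan [1] asked which QLDP mechanism best preserves the state and proved that depolarizing noise is optimal among unital mechanisms. Nuradha, Bhalerao and Leditzky [3] removed the unitality assumption. The optimal fidelity on $n$ qubits is only $e^\epsilon/(e^\epsilon+2^n-1)$, which led [1] to propose weaker privacy notions for large systems.

In communication, one of the motivating settings of [1], the intended recipient can instead be given a key that undoes the noise. The fidelity is then 1, and the cost of privacy is the length of the key. The quantum one-time pad uses $2n$ bits [5]. Corollary 2 of [1] asserts that finite privacy loss needs $4^n$ Kraus operators, which would make this cost unavoidable for mixtures of unitaries. That assertion does not hold: $\rho\mapsto(\rho+X\rho X+Z\rho Z)/3$ is $\ln2$-QLDP [4]. In fact, the random unitaries of Hayden, Leung, Shor and Winter [6] give QLDP with about $n$ key bits, but they cannot be implemented efficiently. Two questions remain:

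1. How short can the key of an efficient QLDP mechanism be?
2. Can an efficient QLDP mechanism avoid an exponential loss of statistical utility for parties without the key?

Our main contributions are:

1. *Constructing* polynomial-size circuits for an $\epsilon$-QLDP mechanism with exact recovery and $n+O(\log(n/\epsilon))$ key bits (Theorem 1).
2. *Determining* the key length needed against $r$ qubits of entangled memory: it is $n+r$, up to a logarithmic term (Theorems 1 and 2).
3. *Proving* that an analyst without the key can estimate any observable of bounded Hilbert–Schmidt norm with polynomial variance (Theorem 3).

### 1.1 Related Works

**Trace-Norm versus Operator-Norm Randomization.** The random maps of [6], sharpened by Aubrun [7], put every output eigenvalue within a factor $1\pm\epsilon$ of uniform. This operator-norm guarantee implies QLDP. Ambainis and Smith [8] and Dickinson and Nayak [9] gave explicit schemes with about $n$ key bits in trace norm, and Desrosiers and Dupuis [10] allowed quantum side information. A trace-norm guarantee gives no multiplicative control of unlikely outcomes. Kerenidis and Nagaj [11] showed that the small-bias method behind these schemes does not carry over to operator norm, and Dickinson [12, Section 6.2] listed explicit operator-norm schemes as open. We solve this problem in the private quantum channel model of [5], where the sender may append ancillas. The maps of [6, 7] need no ancillas, and we do not match that feature.

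**QLDP versus Entanglement-Assisted Privacy.** Li, Guan and Ying [4] strengthen QLDP by letting the adversary keep a reference system. Our parameter $r$ bounds its size, in the spirit of the bounded quantum storage model [13], and interpolates between the two notions.

**Locking versus Key Compression.** Hiding classical data behind a short secret choice of basis is known as locking [14]. Fawzi, Hayden and Sen [15] made locking efficient by combining mutually unbiased bases with extractors. We also combine a quantum and a classical ingredient, but we need a rare event to have bounded total probability over exponentially many keys. Our quantum ingredient uses the standard moment argument for noncommutative $\Lambda(p)$ sets [16]. Our classical ingredient is related to the incidence-based condenser of Zuckerman [17] and to condensers for block sources [18]. Additive combinatorics was earlier used to pass a similar square-root barrier for sparse restricted isometries [19].

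## 2 Preliminaries

Write $N=2^n$. The set $[L]$ has $L$ elements, $\mathbb E_a$ is a uniform average, and $\log$ has base 2. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$, and $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The letter $C$ denotes an absolute constant that may differ between statements.

### 2.1 Quantum Mechanisms and Measurements

A mechanism is a quantum channel. For a bit string $y=(y',y'')$, let $P(y)=X^{y'}Z^{y''}$ be the corresponding Pauli matrix. Then $P(y)^\dagger P(z)=\pm P(y+z)$, and $\operatorname{tr}P(y)=0$ for $y\ne0$.

The measurements we construct are projective. A family $(\Pi^a_x)_x$, indexed by $a$, is *explicit* if a circuit for
$$|a\rangle|z\rangle|v\rangle\mapsto\sum_x|a\rangle|z\oplus x\rangle\,\Pi^a_x|v\rangle$$
can be produced deterministically in time polynomial in the number of qubits. Circuits use Hadamard, Toffoli and NOT gates, with clean work qubits. Arithmetic in $\mathbb F_{2^\ell}$ is available in deterministic polynomial time [20].

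### 2.2 Tools

We use four published results.

**(F1) Noncommutative Khintchine inequality [21].** Let $C_l$ be $D\times D$ matrices, let $\xi_l$ be independent uniform signs, and put $M=\sum_l\xi_lC_l$. For every integer $q\ge1$,
$$\mathbb E\operatorname{tr}(M^\dagger M)^q\le q^qD\max\Big\{\Big\|\sum_l C_l^\dagger C_l\Big\|,\Big\|\sum_l C_lC_l^\dagger\Big\|\Big\}^q.$$

**(F2) Subadditivity of matrix cumulants [22, Lemma 3.4].** Independent Hermitian random matrices $H_i$ satisfy
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iH_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\ln\mathbb Ee^{H_i}\Big).$$

**(F3) Small-bias generators [23].** There is a polynomial-time map $G:\{0,1\}^{2e}\to\mathbb F_2^\ell$ with bias at most $\ell2^{-e}$. That is, $|\mathbb E_z(-1)^{\xi\cdot G(z)}|\le\ell2^{-e}$ for all $\xi\neq0$.

**(F4) Incidence theorem** (Bourgain, Katz and Tao [24]; see [17] for these fields). There are absolute constants $C$ and $\alpha\in(0,1/2]$ with the following property. If $Q=2^p$ with $p$ prime and $M\le Q^{1.1}$, then at most $M$ points and at most $M$ lines in $\mathbb F_Q^2$ have at most $CM^{3/2-\alpha}$ incidences.

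Throughout, fix
$$\theta=\frac12-\frac\alpha4\in\Big[\frac38,\frac12\Big),\qquad \eta=\frac{1-2\theta}{12}.$$

## 3 Quantum Threat Model

The user holds an $n$-qubit register $A$. The adversary holds an $r$-qubit register $R$, possibly entangled with $A$. It receives the entire output and may perform any joint measurement. It knows the mechanism, but not the key or the user's private randomness.

**Definition 1.** A mechanism $\mathcal E$ is *$\epsilon$-QLDP against $r$ qubits* if
$$(\mathrm{id}_R\otimes\mathcal E)(\rho)\le e^\epsilon(\mathrm{id}_R\otimes\mathcal E)(\sigma)$$
for all states $\rho,\sigma$ on $RA$ with $\rho_R=\sigma_R$.

The case $r=0$ is $\epsilon$-QLDP [1, 2]. The case $r=n$ is entanglement-assisted privacy, by [4, Theorem 2].

**Definition 2.** A mechanism is *recoverable with $k$ key bits* if $\mathcal E=\mathbb E_{\kappa\in\{0,1\}^k}\mathcal E_\kappa$, where for each channel $\mathcal E_\kappa$ there is a channel $\mathcal D_\kappa$ with $\mathcal D_\kappa\circ\mathcal E_\kappa=\mathrm{id}$.

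Each key is used once.

## 4 Key Compression

This section develops the construction. All proofs are in the appendix.

The user applies a one-time pad and attaches a quantum *header*. The key specifies a measurement of the header that reveals the pad. For privacy, no state of the header should make a rare event about the pad likely under many keys at once.

### 4.1 Measurements That Resist Quantum Memory

Mutually unbiased bases do not suffice, because a maximally entangled partner predicts the outcome in every basis. We add a register that is too large for the partner to mirror.

**Lemma 1.** *Let $K=2^b$ satisfy $(2m)^C\le K\le2^m$, and let $L\le K^\eta$. There are explicit measurements $(\Pi^a_x)_{x\in\{0,1\}^b}$, $a\in[L]$, on at most $Cm$ qubits such that*
$$\Big\|\sum_{a}\sum_xY_{a,x}\otimes\Pi^a_x\Big\|\le2$$
*for all matrices $Y_{a,x}$ of a common size at most $2^m$ satisfying $0\le Y_{a,x}\le I$ and $\sum_xY_{a,x}\le K^\theta I$ for every $a$.*

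For example, suppose an $m$-qubit memory is told $a$ and outputs a list of $K^\theta$ guesses for the outcome. Its success probabilities, summed over all $L$ keys, total at most 2.

### 4.2 From Rare Events to Short Lists

Lemma 1 handles lists shorter than the square root of the alphabet. The rare events we meet are much larger. The next lemma reduces them to a constant number of short lists.

**Lemma 2.** *There is an absolute constant $t$ such that, for every integer $g\ge C$, there is a polynomial-time map*
$$\Gamma:\{0,1\}^{b_1}\times\dots\times\{0,1\}^{b_t}\to\{0,1\}^{192g},\qquad g\le b_i\le Cg,$$
*with the following property. For every $B\subseteq\{0,1\}^{192g}$ of density at most $2^{-3g}$, there are lists $\Lambda_i(x_1,\dots,x_{i-1})\subseteq\{0,1\}^{b_i}$ of size at most $2^{\theta b_i}$ such that*
$$\Gamma(x)\in B\ \Longrightarrow\ x_i\in\Lambda_i(x_1,\dots,x_{i-1})\text{ for some }i.$$

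### 4.3 The Compression Step

Think of $X_s$ as the output for a secret seed $s$, normalized so that perfect privacy means $\mathbb E_sX_s=I$. Suppose $X_s\le WI$. We spend $\log L$ key bits to lower this bound by a factor $L$, up to a constant. At the same time, we replace the seed by one of length $4\log W$.

**Proposition 1.** *There are absolute constants $C$ and $C_1$, with $C_1$ a power of two, such that the following holds. Let $W$ and $S$ be powers of two with $(2m)^C\le W\le2^m$ and $S\le W^8$. Put*
$$L=2^{\lfloor\eta\log W\rfloor},\qquad W'=C_1W/L,\qquad S'=W^4.$$
*Then $W^{1/2}\le W'\le W^{1-\eta/2}$. Moreover, there are explicit measurements $(\Pi^{a,s'}_s)_{s\in[S]}$, indexed by $a\in[L]$ and $s'\in[S']$, on at most $Cm$ qubits, with the following property.*

*Let $(X_s)_{s\in[S]}$ be any matrices of size at most $2^m$ with $0\le X_s\le WI$ and $\bar X:=\mathbb E_sX_s\le2I$. Then the matrices*
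$$X'_{s'}=\mathbb E_a\sum_sX_s\otimes\Pi^{a,s'}_s$$
*satisfy*
$$0\le X'_{s'}\le W'I,\qquad\big\|\mathbb E_{s'}X'_{s'}-\bar X\otimes I\big\|\le2W^{-1/4}.$$

Each step wastes only $\log C_1$ key bits and multiplies the number of qubits by a constant. Since $\log W$ falls geometrically, $O(\log n)$ steps suffice.

## 5 Optimal Mechanisms for Utilities

### 5.1 Optimal Mechanisms

Iterating Proposition 1 from the one-time pad gives the main result.

**Theorem 1.** *Let $n\ge1$, $0\le r\le n$ and $0<\epsilon\le1$. A deterministic algorithm, running in time polynomial in $n$ and $\log(1/\epsilon)$, outputs a circuit that applies a unitary $U_\kappa$ to $n+h$ qubits when given $\kappa\in\{0,1\}^k$. Here*
$$k\le n+r+C\log(2n/\epsilon),\qquad h\le(2n)^C.$$
*With $d=2^{n+h}$, the mechanism $\mathcal E(\rho)=\mathbb E_\kappa U_\kappa(\rho\otimes I/2^h)U_\kappa^\dagger$ satisfies*
$$\Big(1-\frac\epsilon3\Big)\rho_R\otimes\frac Id\ \le\ (\mathrm{id}_R\otimes\mathcal E)(\rho)\ \le\ \Big(1+\frac\epsilon3\Big)\rho_R\otimes\frac Id\tag{1}$$
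*for every state $\rho$ on $RA$. In particular, $\mathcal E$ is $\epsilon$-QLDP against $r$ qubits and is efficiently recoverable with $k$ key bits.*

*For every fixed $\gamma>0$, one may instead take $h=O_\gamma(n)$ at the cost of $\gamma n$ further key bits.*

The maximally mixed ancilla can be prepared from private random bits, which the recipient does not need. The leading term $n+r$ cannot be improved, even with inefficient circuits and an arbitrarily long ciphertext.

**Theorem 2.** *Let $0\le r\le n$. If a mechanism on $n$ qubits is $\epsilon$-QLDP against $r$ qubits and recoverable with $k$ key bits, then $k\ge n+r-\epsilon\log e$.*

### 5.2 Utility without the Key

The fidelity bound of [1, 3] still applies to anyone without the key. Such a party can, however, collect statistics from many users.

Take $r=0$ in Theorem 1 and put $\tau=2^{k-n}\le(2n/\epsilon)^C$. Let $\widetilde{\mathcal E}$ apply a uniformly random Clifford unitary, publish its description, and then apply $\mathcal E$. This mechanism is still efficient, recoverable and $\epsilon$-QLDP.

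**Theorem 3.** *Suppose $2^n\ge4\tau$. For every traceless observable $O$, there is an observable $\widehat O$ on the output such that, for all states $\rho$,*
$$\operatorname{tr}\big[\widehat O\,\widetilde{\mathcal E}(\rho)\big]=\operatorname{tr}[O\rho],\qquad\operatorname{tr}\big[\widehat O^2\,\widetilde{\mathcal E}(\rho)\big]\le4\tau\|O\|_2^2.$$
*Moreover, all pure states $\psi,\phi$ satisfy*
$$T\big(\widetilde{\mathcal E}(\psi),\widetilde{\mathcal E}(\phi)\big)\ge\frac{T(\psi,\phi)}{2\tau}.$$

Thus $O(\tau/\beta^2)$ released copies estimate the fidelity with a pure state to error $\beta$, with constant success probability. That state may be chosen after the data are released. In comparison, the depolarizing mechanism of [1] multiplies every trace distance by $(e^\epsilon-1)/(e^\epsilon+2^n-1)$.

**Remark 1.** The user's circuit and the key holder's circuit are efficient. We make no such claim for measuring $\widehat O$.

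## 6 Evaluation

The table compares guarantees for $r=0$. Fidelity is measured after recovery by the intended recipient.

| Mechanism | Privacy | Fidelity | Key bits | Output qubits | Efficient |
|---|---|---|---|---|---|
| Depolarizing [1] | $\epsilon$-QLDP | $\Theta(2^{-n})$ | $0$ | $n$ | yes |
| One-time pad [5] | perfect | 1 | $2n$ | $n$ | yes |
| Random unitaries [6, 7] | $\epsilon$-QLDP | 1 | $n+2\log\frac1\epsilon+O(1)$ | $n$ | no |
| Small-bias sets [8, 9] | trace norm only | 1 | $n+O(\log\frac n\epsilon)$ | $n$ | yes |
| Theorem 1 | $\epsilon$-QLDP | 1 | $n+O(\log\frac n\epsilon)$ | $\mathrm{poly}(n)$ | yes |

The comparison is asymptotic. Our constants depend on the exponent in (F4) and are large.

## 7 Conclusion

Pure QLDP, exact recovery and polynomial-size circuits can be achieved together with an essentially optimal key. Each message qubit costs one key bit, and each qubit of entangled memory held by the adversary costs one more. The same mechanism avoids the exponential statistical loss of depolarizing noise. We leave open whether an efficient mechanism can attain this key length without a header.

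## A Appendix

Identity factors are omitted where they are clear.

### A.1 Proof of Lemma 1

*Construction.* Let $q=2\lceil m/(\eta b)\rceil$. For $l\in\{0,1\}^b$, regard $z_l=(1,l)$ as a nonzero element of $\mathbb F_{2K}$, and put
$$\lambda(l)=(z_l,z_l^3,\dots,z_l^{2q-1}).$$
Any set of at most $2q$ of these vectors is linearly independent over $\mathbb F_2$. Indeed, a dependency makes the odd power sums of a nonempty set of at most $2q$ distinct nonzero elements vanish. By squaring, all its power sums of degrees $1,\dots,2q$ vanish. This contradicts the invertibility of the Vandermonde matrix.

Identify strings of $q(b+1)$ bits both with elements of the field $\mathbb F_{2^{q(b+1)}}$ and with Pauli labels on $q(b+1)/2$ qubits. Regard $[L]$ as a subset of this field. Let $F_l=H^{\otimes b}|l\rangle\langle l|H^{\otimes b}$, and define
$$V_a=\sum_lF_l\otimes P(a\lambda(l)),\qquad\Pi^a_x=V_a\big(|x\rangle\langle x|\otimes I\big)V_a^\dagger.$$
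These measurements are explicit and act on $b+q(b+1)/2=O(m)$ qubits.

*Reduction to pairs.* Put $A_a=\sum_xY_{a,x}\otimes|x\rangle\langle x|$, so that $0\le A_a\le I$. The operator in the lemma is $\sum_aV_aA_aV_a^\dagger$. It has the same norm as the $L\times L$ block matrix with entries
$$M_{aa'}=A_a^{1/2}V_a^\dagger V_{a'}A_{a'}^{1/2}.$$
The diagonal blocks have norm at most 1. Since $L\le K^\eta$, it suffices to show that $\|M_{aa'}\|\le K^{-\eta}$ for $a\ne a'$.

*The off-diagonal blocks.* Fix $a\neq a'$ and write
$$M=M_{aa'}=\sum_lC_l\otimes P\big((a+a')\lambda(l)\big),\qquad C_l=\pm A_a^{1/2}F_lA_{a'}^{1/2}.$$
The Hadamard and computational bases are unbiased, so
$$F_lA_{a'}F_l=\Big(\frac1K\sum_xY_{a',x}\Big)\otimes F_l\le K^{\theta-1}F_l.$$
Hence $\sum_lC_lC_l^\dagger\le K^{\theta-1}I$. By symmetry, $\sum_lC_l^\dagger C_l\le K^{\theta-1}I$.

Multiplication by $a+a'\ne0$ preserves linear independence. So a term in the expansion of $\operatorname{tr}(M^\dagger M)^q$ vanishes unless every index $l$ occurs an even number of times. This trace is therefore unchanged when the $C_l$ are multiplied by arbitrary signs. Average over signs and apply (F1), in dimension at most $2^{2m}(2K)^{q/2}$. This gives
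$$\|M\|\le\sqrt q\;2^{m/q}(2K)^{1/4}K^{(\theta-1)/2}=2^{1/4}\sqrt q\;2^{m/q}K^{-3\eta}.$$
The choice of $q$ gives $2^{m/q}\le K^\eta$. Since $q=O(m)$, we also have $2^{1/4}\sqrt q\le K^\eta$ when $C$ is large. Thus $\|M\|\le K^{-\eta}$. $\Box$

### A.2 Proof of Lemma 2

*Step 1: approaching the square root.* Put
$$e_j=(2+2^j)g,\qquad\ell_j=(190+6j+2^{j+1})g.$$
Then $e_0=3g$, $\ell_0=192g$, $e_{j+1}=2e_j-2g$ and $\ell_{j+1}=\ell_j+2(e_j+g)$. Since $e_j/\ell_j\to1/2$, we can fix an absolute constant $J$ with $e_J/\ell_J>(1-\alpha/8)/2$. Take $g$ large enough that $\ell_J\le2^g$.

For $j<J$, (F3) gives a map $G_j:\{0,1\}^{2(e_j+g)}\to\mathbb F_{2^{\ell_j}}$ of bias at most $2^{-e_j}$. Write strings of length $\ell_{j+1}$ as $(w,z)$ with $w\in\mathbb F_{2^{\ell_j}}$. Regard $\{0,1\}^g$ as a subset of this field, and define
$$\varphi_j\big((w,z),\sigma\big)=w+\sigma G_j(z),\qquad\sigma\in\{0,1\}^g.$$
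Let $B_0=B$. Let $B_{j+1}$ consist of those $(w,z)$ for which $\varphi_j((w,z),\sigma)\in B_j$ for at least two values of $\sigma$.

We show by induction that $B_j$ has density $\mu_j\le2^{-e_j}$. Fix $\sigma\ne\sigma'$ and choose $(w,z)$ uniformly. The element $v=w+\sigma G_j(z)$ is uniform and independent of $y=(\sigma+\sigma')G_j(z)$, and $y$ has bias at most $2^{-e_j}$. Fourier expansion and Parseval's identity give
$$\Pr[v\in B_j,\ v+y\in B_j]\le\mu_j^2+2^{-e_j}\mu_j\le2\cdot2^{-2e_j}.$$
There are fewer than $2^{2g-1}$ pairs $\{\sigma,\sigma'\}$, so $\mu_{j+1}\le2^{2g-2e_j}=2^{-e_{j+1}}$.

*Step 2: passing the square root.* Let $p$ be the least prime with $p\ge\ell_J/2$, and put $Q=2^p$. By the prime number theorem, $e_J\ge(1-\alpha/8)p$ for large $g$. Let $\pi:\mathbb F_Q^2\to\{0,1\}^{\ell_J}$ keep the first $\ell_J$ bits. Then $B^*=\pi^{-1}(B_J)$ has at most $Q^22^{-e_J}\le Q^{1+\alpha/8}$ points.

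Call a line *rich* if it contains more than $Q^\theta$ points of $B^*$. We claim that at most $Q^{2\theta}$ lines are rich. Otherwise, $\lceil Q^{2\theta}\rceil$ of them would have at least $Q^{3\theta}=Q^{3/2-3\alpha/4}$ incidences with $B^*$. But (F4) bounds this number by
$$CQ^{(1+\alpha/8)(3/2-\alpha)}\le CQ^{3/2-13\alpha/16},$$
which is smaller for large $g$.

*Step 3: the map.* Set $t=J+2$. Let $x_1=(c_1,c_0)\in\mathbb F_Q^2$ describe the line with slope $c_1$ and intercept $c_0$. Let $x_2\in\mathbb F_Q$ and $x_3,\dots,x_t\in\{0,1\}^g$. Define
$$w_J=\pi(x_2,c_1x_2+c_0),\qquad w_j=\varphi_j(w_{j+1},x_{t-j})\quad(j=J-1,\dots,0),$$
and put $\Gamma(x)=w_0$. This map does not depend on $B$. The lists are as follows.

- $\Lambda_1$ is the set of $x_1$ describing rich lines.
- $\Lambda_2(x_1)$ is the set of $x_2$ with $w_J\in B_J$ if the line is not rich, and is empty otherwise.
- For $j<J$, $\Lambda_{t-j}$ is $\{\sigma:\varphi_j(w_{j+1},\sigma)\in B_j\}$ if $w_{j+1}\notin B_{j+1}$, and is empty otherwise.

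Each list depends only on earlier coordinates. Their sizes are at most $Q^{2\theta}$, $Q^\theta$ and 1, respectively, as required.

Suppose $w_0\in B_0$. If $w_J\in B_J$, then $x_1\in\Lambda_1$ or $x_2\in\Lambda_2$. Otherwise some $j$ has $w_j\in B_j$ and $w_{j+1}\notin B_{j+1}$, and then $x_{t-j}\in\Lambda_{t-j}$. $\Box$

### A.3 Proof of Proposition 1

Let $C_1$ be the least power of two with $C_1\ge2t+2$. The bounds on $W'$ hold when $W$ is large, which we ensure by taking $C$ large.

*Step 1: a tail bound.* Let $Z_i$ be $2q$-wise independent random $D\times D$ matrices with $0\le Z_i\le I$ and $\|\sum_i\mathbb EZ_i\|\le\nu$, where $\nu\ge1$. Put $\Delta=\sum_i(Z_i-\mathbb EZ_i)$. We claim that, for $\zeta>0$,
$$\Pr\big[\|\Delta\|>\zeta\sqrt\nu\big]\le3D(2q/\zeta)^{2q}.\tag{2}$$
To bound $\mathbb E\operatorname{tr}\Delta^{2q}$, we may assume full independence. For $|\beta|\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
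$$\mathbb Ee^{\beta(Z_i-\mathbb EZ_i)}\le I+\beta^2\mathbb EZ_i.$$
By (F2) and operator monotonicity of the logarithm, $\mathbb E\operatorname{tr}e^{\beta\Delta}\le De^{\beta^2\nu}$. Take $\beta=\pm\nu^{-1/2}$ and use $x^{2q}\le(2q)!\cosh x$. This yields $\mathbb E\operatorname{tr}\Delta^{2q}\le3D(2q)!\,\nu^q$, and Markov's inequality proves (2).

*Step 2: good hash functions.* Put
$$q=12\Big\lceil\frac{3m}{\eta\log W}\Big\rceil,\qquad g=\frac{q\log W}{12}.$$
Then $3m/\eta\le g=O(m)$. A string $w$ of $192g=16q\log W$ bits describes a polynomial of degree less than $2q$ over $\mathbb F_{W^8}$. Regard the pairs $(u,i)\in[W^2]\times[W]$ as distinct field elements. Let $f_w(u,i)\in[S]$ be the first $\log S$ bits of the value of this polynomial at $(u,i)$. For uniform $w$, these values are uniform and $2q$-wise independent.

Call $w$ *good* if
$$\sum_iX_{f_w(u,i)}/W\le W^{1/3}I\quad\text{for all }u,\tag{3}$$
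$$\big\|\mathbb E_uX_{f_w(u,i)}-\bar X\big\|\le\sqrt2\,W^{-1/4}\quad\text{for all }i.\tag{4}$$
Apply (2) to the matrices $X_{f_w(u,i)}/W$ with $\zeta=W^{1/4}$. For (3), use $\nu=2$ and $2+\sqrt2W^{1/4}\le W^{1/3}$. For (4), use $\nu=2W$. A union bound shows that the set $B$ of strings that are not good has density at most
$$6W^22^m(2q)^{2q}W^{-q/2}\le W^{-q/4}=2^{-3g}.$$
Here we used $6W^22^m\le2^{6m}\le W^{q/8}$ and $2q\le W^{1/16}$. The second inequality holds for large $C$ because $q=O(m)$.

*Step 3: the measurements.* Take $\Gamma$ from Lemma 2. Use Lemma 1 to build registers $1,\dots,t+1$, in that order.

- Register $j\le t$ has measurements $(\Theta^{j,a,v}_{x_j})_{x_j\in\{0,1\}^{b_j}}$, indexed by $(a,v)\in[L]\times[W^2]$. This is allowed because $LW^2\le2^{3m}\le2^{\eta b_j}$.
- Register $t+1$ has measurements $(\Xi^a_i)_{i\in[W]}$, indexed by $a\in[L]$. This is allowed because $L\le W^\eta$.

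For each register, take the memory parameter in Lemma 1 to be the sum of $m$, its outcome length, and the sizes of all earlier registers. As $t$ is constant, all these parameters and the total size are $O(m)$. Every outcome alphabet has at least $W$ elements, so the hypotheses of Lemma 1 hold for large $C$.

Write $\Theta^{a,v}_x=\bigotimes_{j\le t}\Theta^{j,a,v}_{x_j}$. For $s'=(u,v)\in[W^2]\times[W^2]$, define
$$\Pi^{a,s'}_s=\sum_{x,i:\ f_{\Gamma(x)}(u,i)=s}\Theta^{a,v}_x\otimes\Xi^a_i.$$
These measurements are explicit and do not depend on $(X_s)$.

*Step 4: bad hash functions.* Put $Q_{a,v}=\sum_{x:\Gamma(x)\in B}\Theta^{a,v}_x$. We claim that
$$\sum_{a,v}Q_{a,v}\le2tI.\tag{5}$$
Take the lists of Lemma 2 for $B$. On the first $j-1$ registers, define the projections
$$Y^j_{(a,v),x_j}=\sum_{x_1,\dots,x_{j-1}:\ x_j\in\Lambda_j(x_1,\dots,x_{j-1})}\ \bigotimes_{j'<j}\Theta^{j',a,v}_{x_{j'}}.$$
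For $j=1$ these are scalars. The bound on the list sizes gives $\sum_{x_j}Y^j_{(a,v),x_j}\le2^{\theta b_j}I$.

For fixed $(a,v)$, all projections involved commute. Hence Lemma 2 gives
$$Q_{a,v}\le\sum_{j=1}^t\sum_{x_j}Y^j_{(a,v),x_j}\otimes\Theta^{j,a,v}_{x_j}.$$
Sum over $(a,v)$ and apply Lemma 1 for each $j$. This proves (5).

*Step 5: the upper bound.* By construction,
$$X'_{u,v}=\frac1L\sum_a\sum_{x,i}X_{f_{\Gamma(x)}(u,i)}\otimes\Theta^{a,v}_x\otimes\Xi^a_i.$$
The terms with $\Gamma(x)\in B$ sum to at most $(W/L)\sum_aQ_{a,v}\le(2tW/L)I$. The other terms sum to $(W/L)\sum_{a,i}Y_{a,i}\otimes\Xi^a_i$, where
$$Y_{a,i}=\sum_{x:\Gamma(x)\notin B}\frac{X_{f_{\Gamma(x)}(u,i)}}W\otimes\Theta^{a,v}_x.$$
We have $0\le Y_{a,i}\le I$, and (3) gives $\sum_iY_{a,i}\le W^{1/3}I\le W^\theta I$. By Lemma 1 for register $t+1$, these terms sum to at most $(2W/L)I$. Therefore $X'_{u,v}\le W'I$.

*Step 6: the mean.* Put $\Delta(w,i)=\mathbb E_uX_{f_w(u,i)}-\bar X$. This Hermitian matrix always has norm at most $W$, and it satisfies (4) when $w\notin B$. Also
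$$\mathbb E_{u,v}X'_{u,v}-\bar X\otimes I=\mathbb E_{a,v}\sum_{x,i}\Delta(\Gamma(x),i)\otimes\Theta^{a,v}_x\otimes\Xi^a_i.$$
By (5), both this operator and its negative are at most
$$\sqrt2\,W^{-1/4}I+W\,\mathbb E_{a,v}Q_{a,v}\le\Big(\sqrt2\,W^{-1/4}+\frac{2t}W\Big)I\le2W^{-1/4}I.\qquad\Box$$

### A.4 Proof of Theorem 1

*Parameters.* Start from $W_0=2^{n+r}$, $S_0=4^n$ and $m_0=2n$. Let $W_*=(2n/\epsilon)^{C_2}$ for a large absolute constant $C_2$. While $W_j\ge W_*$, apply Proposition 1 to $(W_j,S_j,m_j)$. Denote the resulting parameters by $L_j,W_{j+1},S_{j+1}$, and put $m_{j+1}=(C+1)m_j$, with $C$ the constant of that proposition, taken to be an integer. Let $F$ be the number of steps.

Since $\log W_j\le2n(1-\eta/2)^j$, we have $F=O(\log2n)$ and $m_j\le(2n)^{O(1)}$, with constants independent of $C_2$. So a large $C_2$ guarantees $(2m_j)^C\le W_j$ at every step. The conditions $W_j\le2^{m_j}$ and $S_j\le W_j^8$ hold initially and are preserved.

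For large $C_2$, each step divides $W_j$ by at least 16. Therefore
$$\sum_{j<F}2W_j^{-1/4}\le4W_*^{-1/4}\le\epsilon/3.\tag{6}$$

*The circuits.* Let $U^{(0)}_s=P(s)$ act on $A$. Using the measurements of step $j$, on fresh qubits, define
$$U^{(j+1)}_{a_0,\dots,a_j,s'}=\sum_{s\in[S_j]}U^{(j)}_{a_0,\dots,a_{j-1},s}\otimes\Pi^{a_j,s'}_s.$$
This operator is unitary. To implement it, write $s$ coherently into a work register, run the previous circuit once with that register as control, and uncompute $s$. The circuit sizes of the steps add, so the total is polynomial in $n$.

The key is $\kappa=(a_0,\dots,a_{F-1},s)$ with $s\in[S_F]$, and $U_\kappa=U^{(F)}_\kappa$. Since $L_j=C_1W_j/W_{j+1}$, the key length telescopes:
$$k=\sum_{j<F}\log L_j+\log S_F\le\log W_0+F\log C_1+7\log W_F\le n+r+O(\log(2n/\epsilon)).$$
The header has $h\le m_F$ qubits. The recipient applies $U_\kappa^\dagger$ and discards the header.

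*Privacy.* A pure state $\psi$ on $RA$ of Schmidt rank $e$ satisfies $\psi\le e\,\psi_R\otimes I$. Indeed, $\langle\psi|\psi_R^{-1}\otimes I|\psi\rangle=e$, with the inverse taken on the support. Taking mixtures gives $\rho\le2^r\rho_R\otimes I$ for every state $\rho$.

Restrict $R$ to the support of $\rho_R$ and put $X=N\rho_R^{-1/2}\rho\,\rho_R^{-1/2}$. Then $0\le X\le W_0I$, and the Pauli twirl gives $\mathbb E_sP(s)XP(s)^\dagger=I$. Define
$$X^{(j)}_s=\mathbb E_{a_0,\dots,a_{j-1}}\,U^{(j)}_{a_0,\dots,a_{j-1},s}\,(X\otimes I)\,U^{(j)\dagger}_{a_0,\dots,a_{j-1},s}.$$
The family $X^{(j+1)}$ arises from $X^{(j)}$ exactly as in Proposition 1. By induction,
$$0\le X^{(j)}_s\le W_jI,\qquad\big\|\mathbb E_sX^{(j)}_s-I\big\|\le\sum_{i<j}2W_i^{-1/4}.$$
By (6), the hypothesis $\bar X\le2I$ holds at every step. At $j=F$ we obtain
$$(1-\epsilon/3)I\le\mathbb E_\kappa U_\kappa(X\otimes I)U_\kappa^\dagger\le(1+\epsilon/3)I.$$
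Conjugating by $\rho_R^{1/2}$, which commutes with each $U_\kappa$, and dividing by $d$ proves (1). Privacy follows because $(1+\epsilon/3)/(1-\epsilon/3)\le e^\epsilon$ for $0<\epsilon\le1$.

*Linear header.* Stop instead when $W_j<\max\{W_*,2^{\gamma n/7}\}$. Then $F=O_\gamma(1)$, so $h=O_\gamma(n)$. The bound on $7\log W_F$ grows by at most $\gamma n$. $\Box$

### A.5 Proof of Theorem 2

Use a Bell basis on $R$ together with $r$ qubits of $A$, and the computational basis on the rest of $A$. This gives $2^{n+r}$ orthogonal states $\psi_z$ with the same marginal on $R$.

Consider an adversary who guesses $\kappa$ uniformly, applies $\mathcal D_\kappa$, and measures in this basis. Let $p(z'|z)$ be the probability of outcome $z'$ on input $\psi_z$. Then $p(z|z)\ge2^{-k}$. For any fixed $z_0$, privacy gives
$$2^{n+r-k}\le\sum_zp(z|z)\le e^\epsilon\sum_zp(z|z_0)=e^\epsilon.\qquad\Box$$

### A.6 Proof of Theorem 3

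The channel $\mathcal E$ has at most $2^{k+h}=\tau d$ Kraus operators. Its Choi matrix $J$ has trace $N$, so $\operatorname{tr}J^2\ge N^2/(\tau d)$. The quantity $\operatorname{tr}J^2$ is also the trace of the positive map $\mathcal E^\dagger\mathcal E$ on Hilbert–Schmidt space. By (1), the identity direction contributes $N\|\mathcal E(I/N)\|_2^2\le2N/d$ to this trace.

The Clifford group acts irreducibly on traceless matrices. So the Clifford twirl of $\mathcal E^\dagger\mathcal E$ is a self-adjoint map that acts on them as a scalar $\lambda$, where
$$\lambda\ge\frac1{N^2}\Big(\frac{N^2}{\tau d}-\frac{2N}d\Big)\ge\frac1{2\tau d}.$$
When the published Clifford unitary is $V$, let $\widehat O$ act as $\widehat O_V=\mathcal E(VOV^\dagger)/\lambda$. Then
$$\mathbb E_V\operatorname{tr}\big[\widehat O_V\,\mathcal E(V\rho V^\dagger)\big]=\operatorname{tr}[O\rho].$$
By (1), the second moment is at most
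$$\frac2d\,\mathbb E_V\|\widehat O_V\|_2^2=\frac{2\|O\|_2^2}{d\lambda}\le4\tau\|O\|_2^2.$$

A traceless Hermitian $O$ is $\|O\|_1/2$ times a difference of two states. Thus (1) also gives
$$\|\widehat O\|\le\frac{\epsilon\|O\|_1}{3d\lambda}\le\tau\|O\|_1.$$
Take $O=\psi-\phi$ and write $T=T(\psi,\phi)$, so that $\|O\|_1=2T$ and $\|O\|_2^2=2T^2$. Then
$$2T^2=\operatorname{tr}\big[\widehat O\,\widetilde{\mathcal E}(\psi-\phi)\big]\le2\tau T\cdot2\,T\big(\widetilde{\mathcal E}(\psi),\widetilde{\mathcal E}(\phi)\big),$$
which proves the last claim. $\Box$
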